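# One Non-Gaussian Intervention Identifies a Nonlinear Representation and Its Robust Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-radius robustness guarantees extend from linear causal models to nonlinear ones once the latent representation is known up to an affine map. Existing routes to this identification restrict the decoder, or use a number of environments or tasks that grows with the latent dimension. We ask how much of the representation is revealed by the scalar response that is to be predicted. For latent linear models with Gaussian noise, the answer is often all of it. The reference environment and a single additive intervention identify the representation in every dimension, among all measurable decoders and all competing intervention laws. This holds for almost every noise covariance when the intervention has independent $\chi^2$, Laplace, uniform or similar components. It also holds for a topologically generic intervention law. The minimax predictor is then identified at every robustness radius. If the response is ignored, or the interventions are Gaussian, the number of environments must grow linearly with the dimension.

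## 1 Introduction

A prediction model is often deployed under a distribution that differs from the one it was trained on. Causality-inspired methods describe the difference as an intervention, and learn from heterogeneous training data which interventions to guard against. In linear models this gives exact worst-case guarantees over perturbations of bounded strength.

Sola, Bühlmann and Shen (2025) carry this programme to nonlinear models. Their method, CIRRL, assumes that a $k$-dimensional representation $\phi^*(X)$ and a real response $Y$ follow a linear structural causal model (SCM) with random additive interventions. It learns $\phi^*$ from the covariates and environment labels, and then fits a robust linear model on top. The first step is justified by results for piecewise affine or polynomial decoders. The response enters only in the second step.

Yet $Y$ is the one variable of the latent SCM that is observed without nonlinear distortion. This suggests a question: **can that single coordinate determine the other $k$?**

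We show that it can. A random intervention leaves a trace in the residual of $Y$. Conditioning on this trace splits one environment into a family of virtual environments. For a Gaussian intervention, the whole family depends on only two functions of the latent vector. For many non-Gaussian interventions it separates latent points, and it admits only one linear structure. Two environments then suffice for every $k$, without paired samples, known targets or continuity of the decoder.

## 2 Related work

### 2.1 Distributionally robust optimization

Anchor regression (Rothenhäusler et al., 2021) and DRIG (Shen et al., 2023) give finite-radius guarantees in linear SCMs. Kostin et al. (2025) study linear models whose robust risk is only partially identified. We use the model and uncertainty set of Sola et al. (2025), and supply the identification on which their guarantee rests.

### 2.2 Latent representation learning

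Kivva et al. (2022) obtain affine identification for piecewise affine decoders, and Ahuja et al. (2023) for polynomial ones. For linear decoders, order $\log k$ environments suffice (Lee et al., 2026).

For general decoders, the closest result is that of Buchholz et al. (2023). They identify a Gaussian latent SCM up to a linear map from $k$ single-node interventions, and show that $k-2$ are not enough. Ng et al. (2026) treat general environments under sufficient-change conditions. With paired observations of the same unit, $\lceil\log_2(k+1)\rceil$ interventions suffice (arXiv:2612.07642).

Labels have been used before. Lachapelle et al. (2023) obtain linear identification from $k$ linearly independent task vectors. Khemakhem et al. (2020) and Lu et al. (2022) condition on auxiliary variables, which in the latter work include the response, and assume a conditional exponential family. We share the idea of conditioning on the response, but our competing models need not have this form.

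That non-Gaussianity helps identification is classical for linear mixing (Comon, 1994; Shimizu et al., 2006). Without further information it does not help for nonlinear mixing (Hyvärinen and Pajunen, 1999). To our knowledge, no earlier result identifies this model under unrestricted mixing from a number of environments independent of $k$.

## 3 Method

### 3.1 Model setup

In each environment $e$ of a finite set $\mathcal E\supseteq\{0,1\}$, we observe the law of $(X^e,Y^e)$, where

$$
\begin{pmatrix}Z^e\\Y^e\end{pmatrix}
=\mathbf B\begin{pmatrix}Z^e\\Y^e\end{pmatrix}+\varepsilon+\delta^e,
\qquad X^e=\mathrm{dec}(Z^e,\tilde\varepsilon),
\qquad \phi^*(X^e)=Z^e\ \text{ a.s.}
\tag{1}
$$

Here $Z^e\in\mathbb R^k$, the matrix $\mathbf B$ has zero diagonal, and $\mathbf I-\mathbf B$ is invertible. The noise is $\varepsilon\sim N(0,\Sigma)$ with $\Sigma\succ0$, so its components may be correlated. We have $\delta^0=0$, and the variables $\varepsilon,\delta^e,\tilde\varepsilon$ are independent. The maps $\mathrm{dec}$ and $\phi^*$ are only assumed to be Borel. They and the law of $\tilde\varepsilon$ are shared by all environments.

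A second model of the form (1) is *compatible* if it gives the same observed laws. Its dimension $k'$, graph, noise covariance, intervention laws and decoder are arbitrary. We mark its objects with primes.

**Definition 1.** The representation is *identified* if, for every compatible model, $\phi^*(X^0)=A\phi'(X^0)$ almost surely for some matrix $A$.

This forces $k'\ge k$, and $A$ is invertible when $k'=k$. In particular, $k$ is the smallest compatible dimension.

A test environment replaces $\delta^e$ by an intervention $v$ independent of the noise. When discussing prediction, we assume that the $\delta^e$ have finite second moments. For positive weights $\omega^e$ summing to one, the worst-case risk is

$$
\mathcal L_\gamma(f)=\sup_{v\in\mathcal C^\gamma}\mathbb E_v[(Y-f(X))^2],
\qquad
\mathcal C^\gamma=\Big\{v:\ \mathbb E[vv^\top]\preceq\gamma\sum_e\omega^e\,\mathbb E[\delta^e\delta^{e\top}]\Big\}.
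$$

The latent vector has a positive density in every training and test environment. All these environments therefore have the same null sets for $X$.

### 3.2 Two-step approach

We modify CIRRL, at the population level, by including the response in its first step.

- **Representation learning step.** Fit an encoder $\widehat\phi$, a decoder and a latent SCM with Gaussian noise and unrestricted interventions. Require that $(\widehat\phi(X^e),X^e,Y^e)$ has the law of the generated triple for every $e$. The exact solutions are the compatible models.
- **Robustness step.** Put $R_e(b)=\mathbb E[(Y^e-b^\top\widehat\phi(X^e))^2]$. Let $\widehat b_\gamma$ minimize the DRIG objective $R_0+\gamma\sum_e\omega^e(R_e-R_0)$, and return $\widehat f_\gamma=\widehat b_\gamma^\top\widehat\phi$.

### 3.3 Theoretical guarantees

All proofs are in Appendix B. After a linear change of latent coordinates, $Z=\phi^*(X^0)$ and $Z'=\phi'(X^0)$ are both standard normal. Write $\mathbb E[Y^0\mid Z]=b_0^\top Z$. Let $U\in\mathbb R^k$ be the shift that $\delta^1$ causes in the latent vector, and let $W\in\mathbb R$ be the shift it causes in the residual $Y-b_0^\top Z$. For bounded Borel $\psi:\mathbb R\to\mathbb C$, define

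$$
M_\psi(z)=\mathbb E\big[\psi(W)\exp(U^\top z-|U|^2/2)\big].
$$

For a normalized indicator $\psi$, this is the likelihood ratio of the virtual environment obtained by conditioning on $W$. Although $W$ is not observed, these functions of $X$ are determined by the data.

**Lemma 1.** For every compatible model and every $\psi$, $M_\psi(Z)=M'_\psi(Z')$ almost surely.

Our main theorem concerns interventions whose densities have jumps, kinks or other power singularities.

**Definition 2.** A real random variable $\eta$ is of *power type* if there are a nonempty finite set $T\subset\mathbb R$ and constants $s_0,C$ such that, for all $s\ge s_0$ and $N\ge1$,

$$
\mathbb E e^{is\eta}=\sum_{x\in T}e^{isx}s^{-\alpha_x}\sigma_x(s),
\qquad
\Big|\sigma_x(s)-\sum_{n<N}g_{x,n}s^{-n}\Big|\le\Big(\frac{CN^C}{s}\Big)^N,
$$

where $\alpha_x>0$ and $g_{x,0}\neq0$.

The class is closed under nonconstant affine maps. It contains the gamma laws, including $\chi^2$ and exponential laws, and the Laplace laws. It also contains every compactly supported piecewise polynomial density, such as the uniform one. In these cases the series converge for large $s$.

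**Assumption 1.** $\delta^1=\sum_{j=1}^m\eta_jh_j$, where the $\eta_j$ are independent and of power type. The vectors $h_j\in\mathbb R^{k+1}$ are nonzero and pairwise non-parallel. The latent parts of the vectors $(\mathbf I-\mathbf B)^{-1}h_j$ span $\mathbb R^k$.

The conditions on the $h_j$ hold for every graph if each latent node receives its own perturbation. The response may be perturbed or not.

**Theorem 2.** Fix $\mathbf B$ and an intervention satisfying Assumption 1. For Lebesgue-almost every $\Sigma$, and every decoder, environments $0$ and $1$ identify the representation.

The proof gives an explicit sufficient condition on $\Sigma$, stated in (2) below.

A second criterion requires no independence. Call $u\in\mathbb R^k$ *resolved* if there are Borel sets $A_j$ with $\mathbb P(W\in A_j)>0$ such that the law of $U$ given $W\in A_j$ converges weakly to the point mass at $u$.

**Theorem 3.** If the resolved vectors span $\mathbb R^k$, then environments $0$ and $1$ identify the representation. This condition holds in the following cases.

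1. It holds for almost every $\Sigma$ if the law of $\delta^1$ is the sum of a discrete and an absolutely continuous part, and the latent shifts caused by its atoms span $\mathbb R^k$.
2. For every $\Sigma$, it holds on a dense $G_\delta$ set of intervention laws in total variation. The same is true within the laws that have a density.

Identification gives the robustness guarantee, even if the fitted latent dimension is too large.

**Corollary 4.** Under the conditions of Theorem 2 or 3, every exact solution of the two-step approach satisfies

$$
\mathcal L_\gamma(\widehat f_\gamma)=\min_{f\text{ measurable}}\mathcal L_\gamma(f)\qquad\text{for all }\gamma\ge0.
$$

The minimizer is almost surely unique.

Both the response and non-Gaussianity are needed.

**Proposition 5.**

1. If $Y$ is not observed and $k\ge|\mathcal E|+1$, the representation is not identified, whatever the intervention laws.
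2. If $Y$ is observed, all interventions are Gaussian and $k\ge2|\mathcal E|+1$, the representation is not identified. Moreover, for each $\gamma>0$ and almost all Gaussian parameters, there are two compatible models with no common minimax predictor.

In both cases the competing decoder differs from the true one by a smooth diffeomorphism of the latent space.

## 4 Examples

### 4.1 Chi-squared perturbations

Suppose that $Y$ has no children and is not perturbed. Let the $k$ latent nodes receive independent perturbations with a common $\chi^2$ law. Put $\Omega=\Sigma^{-1}$. Condition (2) then says that the entries $\Omega_{j,k+1}$ are nonzero, and that the numbers

$$
\big((\Sigma_{1:k,1:k})^{-1}\big)_{jj}\big/\,\Omega_{j,k+1}^2,\qquad j=1,\dots,k,
$$

are distinct. Here hidden confounding is what makes the response informative. Without it, $W=0$ and there are no virtual environments.

### 4.2 An exceptional covariance

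The null set in Theorem 2 cannot be removed. Take the preceding example with $k=2$ and $\mathbf B=0$, and let $\Sigma$ be invariant under exchanging the two latent nodes. Exchange $z_1$ and $z_2$ inside the unit disc only. This nonlinear map preserves the latent law in both environments.

## 5 Conclusion

One scalar response and one suitable non-Gaussian intervention can replace structural assumptions on the decoder in causality-inspired robust prediction. Our results concern population laws, and assume Gaussian noise in both the true and the competing model. We do not prove stability or finite-sample rates. Theorem 2 also leaves open whether smooth independent perturbations, such as Student's $t$, suffice.

## Appendix A Symbols

| Symbol | Meaning |
|---|---|
| $Z,Z'$ | True and competing representations of $X^0$, both standard normal |
| $U,W$ | Shifts of the latent vector and of the reference residual |
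| $p$ | Standard normal density on $\mathbb R^k$ |
| $C$ | A constant that may change from line to line |
| $\mathcal H$ | Entire functions on $\mathbb C^{k'}$ with $\lvert F(z)\rvert\le C(1+\lvert z\rvert)^Ce^{C\lvert\operatorname{Re}z\rvert^2}$ for some $C$ |

## Appendix B Proofs

### B.1 Proof of Lemma 1

Environment $0$ determines the regression function $b_0^\top\phi^*$ and the residual variance $\sigma^2$. In environment $1$, the residual $R=Y^1-b_0^\top\phi^*(X^1)$ is the sum of $W$ and a $N(0,\sigma^2)$ variable independent of $(X^1,W)$. Hence, for Borel $D$,

$$
\mathbb E[1_D(X^1)e^{isR}]=e^{-\sigma^2s^2/2}\,\mathbb E[1_D(X^1)e^{isW}].
$$

So the joint law of $(X^1,W)$ is the same in all compatible models. The Gaussian shift formula gives

$$
\mathbb E[1_D(X^1)\psi(W)]=\mathbb E[1_D(X^0)M_\psi(Z)].
$$

The same identity holds with $M'_\psi(Z')$. Since $D$ is arbitrary, the claim follows. ∎

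### B.2 Proof of Theorem 2

We extract polynomials in $Z$ from the high frequencies of $W$ (Lemma 6), and show that they determine $Z$ rationally (Lemma 7). We then show that they are also polynomials in $Z'$ (Lemmas 8 and 9).

**The condition on $\Sigma$.** In the original coordinates, write $(\mathbf I-\mathbf B)^{-1}h_j=(a_j,y_j)$. Let $\Sigma_Z$ be the covariance of $Z^0$, and let $b$ be the reference regression coefficient. Put $c_j=y_j-b^\top a_j$.

If all $c_j\ne0$, replace $\eta_j$ by $c_j\eta_j$. Then

$$
W=\sum_j\eta_j,\qquad U=\sum_j\eta_jl_j,\qquad l_j=\Sigma_Z^{-1/2}a_j/c_j.
$$

By Assumption 1, the $l_j$ are distinct and span $\mathbb R^k$.

Let $T_j$ be the set in Definition 2 for the rescaled $\eta_j$, and put $x_j=\max T_j$. Let $\alpha_j$ be the exponent at $x_j$. Let $\hat\sigma_j$ be the formal series at $x_j$, divided by its constant term. There are unique $\beta_j,\kappa_j\in\mathbb C$ such that, formally,

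$$
y^{-\alpha_j}\hat\sigma_j(y)=(y+\beta_j)^{-\alpha_j}\exp\big(\kappa_j(y+\beta_j)^{-2}+O(y^{-3})\big).
$$

For gamma and uniform laws, $\kappa_j=0$. We prove identification whenever

$$
\text{all }c_j\ne0,\quad\text{and the numbers }\ \theta_j=\kappa_j+\tfrac12\alpha_j(\alpha_j+1)|l_j|^2\ \text{ are distinct.}
\tag{2}
$$

This holds for almost every $\Sigma$. Indeed, $(\Sigma_Z,b,\sigma^2)$ are smooth coordinates for $\Sigma$. The $c_j$ are nonzero, pairwise non-proportional affine functions of $b$. Once their signs are fixed, $\alpha_j$ and $c_j^2\kappa_j$ are constants, so $c_j^2\theta_j$ depends only on $\Sigma_Z$. For almost every $\Sigma_Z$ it is nonzero whenever $a_j\ne0$, and at most one $a_j$ vanishes. Each equation $\theta_i=\theta_j$ is then a nontrivial polynomial equation in $b$.

**The polynomials.** Put $u=\sum_jx_jl_j$. Define polynomials $q_n$ by the formal identity

$$
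q(t,s)=\sum_{n\ge0}q_n(t)s^{-n}=\prod_j(1+l_j^\top t/s)^{-\alpha_j}\,\hat\sigma_j(s+l_j^\top t).
$$

For $\xi\sim N(0,\mathbf I_k)$, set

$$
\Pi_n(\zeta)=\mathbb E\,q_n(\zeta+\xi),\qquad P_n(z)=\Pi_n(-i(z-u)).
$$

These polynomials have degree at most $n$, and $P_0=1$.

**Lemma 6.** For each fixed $n$ there are functions $\psi_N$ such that

$$
\|\psi_N\|_\infty\le CN^C,\qquad
\sup_{z\in\mathbb R^k}p(z)\,\big|M_{\psi_N}(z)-e^{u^\top z}P_n(z)\big|\le Ce^{-N}.
$$

*Proof.* Let

$$
\Xi(t,s)=\mathbb Ee^{it^\top U+isW}=\prod_j\mathbb Ee^{i(s+l_j^\top t)\eta_j}.
$$

Put $\alpha=\sum_j\alpha_j$ and $w_*=\sum_jx_j$. Let $g\neq0$ be the product of the constant terms at the points $x_j$. Fix a large constant $K$, and take $N$ large, $|t|\le N$ and $s\ge N^K$.

Expand the product by Definition 2, and truncate each series after $N$ terms. This gives

$$
\Lambda(t,s):=g^{-1}s^\alpha e^{-isw_*-it^\top u}\,\Xi(t,s)
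=G_0(1/s)+\sum_re^{-i\nu_rs}G_r(s)+O\big(s^\alpha(CN^C/s)^N\big).
$$

Here $r$ ranges over the points of $\prod_jT_j$ other than $(x_j)_j$. Each $\nu_r$ is positive, because the $x_j$ are maximal.

Definition 2 implies $|g_{x,\ell}|\le(C\ell^C)^\ell$ for $\ell\ge1$. The following therefore hold uniformly in $t$ and $N$.

- $G_0$ is holomorphic and bounded on $|x|\le N^{-K}$. Its first $N$ Taylor coefficients are $q_0(t),\dots,q_{N-1}(t)$.
- $G_r$ is holomorphic on $\operatorname{Re}s\ge N^K$, with $|G_r(s)|\le C|s|^\alpha$.

*Removing the oscillating terms.* Let $S=\sum_r\pi B_r/\nu_r$, where the $B_r$ are independent $\mathrm{Bin}(N,1/2)$ variables. Then $0\le S\le CN$.

Replace $s$ by $s+S$. Averaging the $r$-th term over $B_r$ gives a phase times $2^{-N}$ times an $N$-th finite difference of $G_r$, with step $\pi/\nu_r$. By Cauchy's estimate, this is $O(s^\alpha(CN/s)^N)$ for $s\ge2N^K$. Consequently, with $\rho=N^{-K}/20$,

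$$
\mathbb E\,\Lambda(t,1/x+S)=\widetilde G(x)+O(10^{-N})\quad(0<x\le\rho),
\qquad
\widetilde G(x)=\mathbb E\,G_0\Big(\frac{x}{1+Sx}\Big).
$$

The function $\widetilde G$ is holomorphic and uniformly bounded on $|x|\le10\rho$. Its Taylor polynomial of degree $N$ thus approximates it on $[0,\rho]$ within $O(10^{-N})$.

*Reading off a coefficient.* Markov's inequality states that $\|Q'\|_{[0,\rho]}\le2N^2\rho^{-1}\|Q\|_{[0,\rho]}$ for polynomials of degree at most $N$. For $I=[\rho/(4N^2),\rho]$ it gives

$$
\|Q\|_{[0,\rho]}\le2\|Q\|_I,\qquad |Q^{(\ell)}(0)|\le2(2N^2/\rho)^\ell\|Q\|_I.
$$

By the Hahn–Banach and Riesz theorems, for each $\ell\le n$ the $\ell$-th coefficient of $Q$ is its integral against a measure on $I$ of total variation at most $CN^C$.

The first $n+1$ coefficients of $\widetilde G$ are obtained from $q_0(t),\dots,q_n(t)$ by a unitriangular matrix. This matrix does not depend on $t$. Its entries, and those of its inverse, are $O(N^C)$.

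Combining these steps gives a complex measure $\mu_N$, independent of $t$ and of total variation at most $CN^C$, such that

$$
\int\Xi(t,s)\,\mu_N(ds)=e^{it^\top u}q_n(t)+O(e^{-N})\qquad(|t|\le N).
$$

For $|t|>N$, both the integral and $q_n(t)$ are $O(|t|^C)$.

Put $\psi(w)=\int e^{isw}\mu_N(ds)$. The Fourier transform of $pM_\psi$ is $e^{-|t|^2/2}\int\Xi(t,s)\mu_N(ds)$. That of $p(z-u)P_n(z)$ is $e^{-|t|^2/2}e^{it^\top u}q_n(t)$. The two differ by $O(e^{-N})$ in $L^1$. Fourier inversion proves the lemma with $\psi_N=e^{|u|^2/2}\psi$. ∎

**Lemma 7.** Let $P=(P_1,\dots,P_{2m})$. Every polynomial in $z$ satisfies a monic equation with coefficients in $\mathbb C[P]$. Under (2), each coordinate of $z$ is a rational function of $P(z)$.

*Proof.* It suffices to work with the $\Pi_n$ and the variable $\zeta$. Define $L_n$ by

$$
\log\sum_{n\ge0}\Pi_n(\zeta)s^{-n}=\sum_{n\ge1}\frac{(-1)^n}{n}L_n(\zeta)s^{-n}.
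$$

The polynomials $L_1,\dots,L_{2m}$ generate the same algebra as $\Pi_1,\dots,\Pi_{2m}$.

Put $\lambda_j=l_j^\top\zeta+\beta_j$. Write $O_3$ for a series whose coefficient of $s^{-n}$ has degree at most $n-3$. With $\Delta$ the Laplacian in $\zeta$,

$$
\sum_n\Pi_ns^{-n}=e^{\Delta/2}q=q\Big(1+\frac{\Delta q}{2q}+O_3\Big),
\qquad
\frac{\Delta q}{q}=\Delta\log q+(\nabla\log q)^\top\nabla\log q.
$$

Hence the logarithm above equals

$$
-\sum_j\alpha_j\log(1+\lambda_j/s)+\sum_j\frac{\theta_j}{(s+\lambda_j)^2}
+\sum_{i<j}\frac{\alpha_i\alpha_j\,l_i^\top l_j}{(s+\lambda_i)(s+\lambda_j)}+O_3.
$$

Let $f(x)=\sum_{n=1}^{2m}f_nx^n$ and $\mu_j=l_j^\top\zeta+\beta_j/\tau$. Comparing coefficients gives, locally uniformly in $\zeta$ as $\tau\to\infty$,

$$
\sum_nf_n\tau^{-n}L_n(\tau\zeta)
=\sum_j\alpha_jf(\mu_j)
+\tau^{-2}\Big(\sum_j\theta_jf''(\mu_j)+\sum_{i<j}\alpha_i\alpha_j\,l_i^\top l_j\,f'[\mu_i,\mu_j]\Big)+O(\tau^{-3}).
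\tag{3}
$$

Here $f'[\cdot,\cdot]$ is the divided difference of $f'$.

*Monic equations.* By (3), the part of $L_n$ of degree $n$ is $\sum_j\alpha_j(l_j^\top\zeta)^n$. Suppose these forms vanish at $\zeta$ for $n=1,\dots,m$. Group equal nonzero values of $l_j^\top\zeta$. Since the $\alpha_j$ are positive, the Vandermonde determinant shows that there are no such values, so $\zeta=0$. It follows that

$$
|\zeta|\le C\big(1+\max_{n\le m}|L_n(\zeta)|^{1/n}\big).
\tag{4}
$$

By the Nullstellensatz, every monomial of sufficiently high degree lies in the ideal of these forms. Induction on the degree shows that $\mathbb C[\zeta]$ is a finite module over $\mathbb C[L_1,\dots,L_m]$. This gives the monic equations.

*Rational inverse.* Let $L=(L_1,\dots,L_{2m})$. Choose $\zeta_0$ such that the numbers $\mu_j^0=l_j^\top\zeta_0$ are distinct. We claim that every point of some nonempty open subset of $\mathbb C^k$ is alone in its fibre of $L$.

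Otherwise there are sequences $\tau\to\infty$, $\zeta\to\zeta_0$ and $\tilde\zeta\ne\zeta$ with $L(\tau\zeta)=L(\tau\tilde\zeta)$. By (4), we may assume $\tilde\zeta\to\tilde\zeta_0$.

Consider the measures with masses $\alpha_j$ at the points $\mu^0_j$, and at the points $l_j^\top\tilde\zeta_0$. By (3), their moments agree up to order $2m$, so the measures are equal. There is thus a permutation $\pi$ with $l_{\pi(j)}^\top\tilde\zeta_0=\mu_j^0$ and $\alpha_{\pi(j)}=\alpha_j$.

The first $m$ weighted power sums are local coordinates near $(\mu_j^0)_j$. Therefore (3) also gives $\tilde\mu_{\pi(j)}-\mu_j=O(\tau^{-2})$.

Fix $j$. By Hermite interpolation, choose $f$ with $f'(\mu_i^0)=0$ and $f''(\mu_i^0)=1_{i=j}$ for all $i$. The first sums in (3), for $\zeta$ and for $\tilde\zeta$, then differ by $o(\tau^{-2})$. The divided differences tend to zero. Comparing terms of order $\tau^{-2}$ gives $\theta_{\pi(j)}=\theta_j$.

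By (2), $\pi$ is the identity, and so $\tilde\zeta_0=\zeta_0$. The maps $\zeta\mapsto(\tau^{-n}L_n(\tau\zeta))_n$ converge locally in $C^1$ to a map that is an immersion at $\zeta_0$. They are thus eventually injective on a fixed neighbourhood of $\zeta_0$. This contradicts $\tilde\zeta\ne\zeta$ and proves the claim.

The generic fibre of $L$ is therefore one point. In characteristic zero, this means $\mathbb C(L)=\mathbb C(\zeta)$. ∎

The next lemma follows the pattern of Bernstein's theorem that rapid approximation implies analyticity. It uses the Bernstein–Walsh inequality (Klimek, 1991, Chapter 5). If $E\subset\mathbb R^{k'}$ is compact and has positive Lebesgue measure, there is $C$ such that every polynomial $Q$ of degree at most $d$ satisfies

$$
|Q(z)|\le\big(C(1+|z|)\big)^d\max_E|Q|,\qquad z\in\mathbb C^{k'}.
\tag{5}
$$

**Lemma 8.** For every compatible model and every $n$, there is $F_n\in\mathcal H$ with $F_n(Z')=e^{u^\top Z}P_n(Z)$ almost surely.

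*Proof.* Take $\psi_N$ from Lemma 6, and put $H_d=M'_{\psi_{d^2}}$ and $D_d=H_{d+1}-H_d$. For real $a$ we have $|e^{a^\top z-|a|^2/2}|\le e^{|\operatorname{Re}z|^2/2}$. So, whatever the competing intervention law, $H_d$ is entire and

$$
|H_d(z)|\le Cd^Ce^{|\operatorname{Re}z|^2/2}.
\tag{6}
$$

By Lemmas 1 and 6, almost surely,

$$
H_d(Z')\to e^{u^\top Z}P_n(Z),\qquad |D_d(Z')|\le Ce^{-d^2}/p(Z).
$$

For large $R$, the compact set

$$
E=\{x\in\mathbb R^{k'}:\ |x|\le R,\ |D_d(x)|\le Re^{-d^2}\text{ for all }d\}
$$

therefore has positive measure.

Let $Q_d$ be the Taylor polynomial of $D_d$ of degree $d$. Cauchy's estimate on the ball of radius $\sqrt d$, together with (6), gives

$$
|D_d(z)-Q_d(z)|\le(C|z|/\sqrt d)^d\qquad(|z|\le\sqrt d/2).
$$

Hence $\max_E|Q_d|\le(C/\sqrt d)^d$ for large $d$. By (5), there is $C_1$ such that

$$
|D_d(z)|\le2^{-d}\qquad\text{whenever }d\ge d_0(z):=\lceil C_1(1+|z|)^2\rceil.
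$$

So $H_d$ converges locally uniformly to an entire function $F_n$, and $|F_n(z)|\le|H_{d_0(z)}(z)|+1$. By (6), $F_n\in\mathcal H$. ∎

The first part of the next lemma adapts the proof of Hardy's (1933) uncertainty principle.

**Lemma 9.**

1. If $F\in\mathcal H$ and $F(Z')$ has the law of a polynomial in a Gaussian vector, then $F$ is a polynomial.
2. If $F$ is a polynomial and $F(Z')$ is a real Gaussian variable, then $F$ is affine with real coefficients.

*Proof.* (1) Fix a real point $x$ and put $R=|x|+2$. Cauchy's estimate gives $|\nabla F|\le e^{CR^2}$ on the unit ball around $x$. Thus $|F|\ge|F(x)|-1$ on a real ball of radius $e^{-CR^2}$. This ball has Gaussian measure at least $e^{-C'R^2}$.

For some $D\ge1$, the hypothesis gives $\mathbb P(|F(Z')|>Ct^D)\le Ce^{-t^2/4}$ for all $t\ge1$. Comparing the two bounds yields $|F(x)|\le CR^D$.

Now fix a real unit vector $a$, and put $f(w)=F(wa)$ for $w\in\mathbb C$. After increasing the integer $D$, we have

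$$
|f(w)|\le C(1+|w|)^De^{C_2(\operatorname{Re}w)^2},
\qquad
|f(w)|\le C(1+|w|)^D\ \text{ for real }w.
$$

On the sector $0\le\arg w\le\pi/2-\epsilon$, consider

$$
f(w)\,(w+i)^{-D}\exp\big(\tfrac i2C_2w^2\tan\epsilon\big).
$$

It is bounded on both boundary rays by a constant independent of $\epsilon$. It has order at most two, and the opening is less than $\pi/2$. The Phragmén–Lindelöf principle gives the same bound inside the sector.

Letting $\epsilon\to0$ gives $|f(w)|\le C(1+|w|)^D$ in the first quadrant. The other quadrants follow by reflection. So $f$ is a polynomial of degree at most $D$, for every $a$. All homogeneous Taylor parts of $F$ of higher degree therefore vanish.

(2) The coefficients are real because $F$ is real on $\mathbb R^{k'}$. If the degree were at least two, then $|F(x)|\ge c|x|^2$ for all large $x$ in some open cone. Thus $\mathbb E\exp(\epsilon F(Z')^2)=\infty$ for every $\epsilon>0$, which is impossible for a Gaussian variable. ∎

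**Completion of the proof.** Fix a compatible model, and take $F_0,\dots,F_{2m}$ from Lemma 8.

We first show that $F_0$ has no zeros. Choose a real point where $F_0>0$. By Lemma 7, near this point $\log F_0$ satisfies a monic equation whose coefficients are polynomials in the $F_n/F_0$. The equation holds almost everywhere on a real neighbourhood, and hence identically.

If $F_0$ had a zero, restrict to a complex line through that zero and the chosen point. Continuing the equation repeatedly around the zero would give infinitely many roots of one monic polynomial. This is impossible.

So $\log F_0$ is entire, with real part at most $C(1+|z|^2)$. By the Borel–Carathéodory inequality it is a polynomial. Since $\log F_0(Z')=u^\top Z$, Lemma 9(2) shows that it is real affine. In particular, $F_n/F_0\in\mathcal H$.

Now $(F_n/F_0)(Z')=P_n(Z)$, so Lemma 9(1) shows that each $F_n/F_0$ is a polynomial. By Lemma 7, $Z_i=r_i(Z')$ almost surely for a rational function $r_i$. Its denominator is almost surely nonzero, because it equals a nonzero polynomial in $Z$.

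By the same lemma, $r_i$ satisfies a monic equation with polynomial coefficients. Polynomial rings are integrally closed, so $r_i$ is a polynomial. By Lemma 9(2) it is affine. Since $Z$ and $Z'$ are centered, $Z=AZ'$. ∎

### B.3 Proof of Theorem 3

The next fact is related to the equality case of Ehrhard's inequality (see Shenfeld and van Handel, 2018). We give a direct proof.

**Lemma 10.** If $F:\mathbb R^{k'}\to\mathbb R$ is convex and $F(Z')\sim N(0,1)$, then $F$ is linear.

*Proof.* Let $\Phi$ be the standard normal distribution function. For $t>|F(0)|$, let $z_t$ be the point of $\{F\le-t\}$ nearest to the origin. This convex set has Gaussian measure $\Phi(-t)$, and lies in a half-space of measure $\Phi(-|z_t|)$. Hence $|z_t|\le t$.

Along a sequence $t\to\infty$, we have $z_t/t\to a$ with $|a|\le1$. For $0<s<t$, convexity gives

$$
F\big((1-s/t)z+(s/t)z_t\big)\le(1-s/t)F(z)-s.
$$

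In the limit, $F(z+sa)\le F(z)-s$. Taking expectations yields

$$
\mathbb E\big[F(Z')e^{sa^\top Z'-s^2|a|^2/2}\big]\le-s.
$$

Both sides vanish at $s=0$, so differentiation gives $\mathbb E[F(Z')a^\top Z']\le-1$. Therefore $\mathbb E[(F(Z')+a^\top Z')^2]\le0$. ∎

Let $u\ne0$ be resolved, and put $\psi_j=1_{A_j}/\mathbb P(W\in A_j)$. By weak convergence and Lemma 1,

$$
\log M'_{\psi_j}(Z')=\log M_{\psi_j}(Z)\to u^\top Z-|u|^2/2\qquad\text{a.s.}
$$

The functions $\log M'_{\psi_j}$ are convex by Hölder's inequality. Finite convex functions with finite limits on a dense set converge everywhere to a finite convex function (Rockafellar, 1970, Theorem 10.8). So $u^\top Z/|u|$ is a convex function of $Z'$, and it is linear by Lemma 10. Applying this to a basis of resolved vectors proves identification.

In case 1, two distinct atoms give the same value of $W$ only for a null set of regression coefficients $b$. There are countably many pairs of atoms. The absolutely continuous part gives no mass to any value of $W$. Hence, for almost every $\Sigma$, the latent shift of each atom is resolved by a singleton.

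In case 2, fix $u\in\mathbb R^k$ and $j\ge1$. Consider the laws for which some Borel set $A$ satisfies

$$
\mathbb P(W\in A,\ |U-u|<1/j)>(1-1/j)\,\mathbb P(W\in A).
$$

They form an open set in total variation. To see that it is dense, choose a bounded interval $A$ with $\mathbb P(W\in A)\le\epsilon^2$. Then mix in, with small weight $\epsilon$, the uniform law on $\{|U-u|<1/j,\ W\in A\}$. This is possible because $\delta^1\mapsto(U,W)$ is a linear bijection, and it preserves the existence of a density. Intersect these sets over $j$ and over a basis of vectors $u$, and apply Baire's theorem. ∎

### B.4 Proof of Corollary 4

Let $v^*$ be centered Gaussian with covariance $\gamma\sum_e\omega^e\mathbb E[\delta^e\delta^{e\top}]$. The risk of $b^\top\phi^*$ depends on $v$ only through $\mathbb E[vv^\top]$, and is monotone in it. Its worst case is therefore attained at $v^*$, where it equals the DRIG objective, as in Proposition 1 of Sola et al. (2025).

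Let $f_\gamma=b_\gamma^\top\phi^*$ minimize that objective. Under $v^*$, the pair $(Z,Y)$ is centered Gaussian, so $f_\gamma(X)=\mathbb E_{v^*}[Y\mid X]$. For every measurable $f$,

$$
\mathcal L_\gamma(f)\ge\mathcal L_\gamma(f_\gamma)+\mathbb E_{v^*}[(f(X)-f_\gamma(X))^2].
$$

Thus $f_\gamma$ is the unique minimizer.

For a compatible encoder we have $Z=AZ'$ with $AA^\top=\mathbf I$. After a rotation, $Z'=(Z,Z'')$, where $Z''$ is standard normal and independent of $Z$ in environment $0$. The law of $X$ given $(Z,Y)$ depends only on $Z$, and is the same in all environments. So $Z''$ is standard normal and independent of $(Z,Y)$ in every environment. A coefficient $b''$ on $Z''$ adds $|b''|^2$ to the DRIG objective. Hence $\widehat f_\gamma=f_\gamma$. ∎

### B.5 Proof of Proposition 5

We use a local version of the measure-preserving rotations of Hyvärinen and Pajunen (1999).

In case 1, let $\mathsf T(z)$ list the $|\mathcal E|-1$ log-likelihood ratios of $Z^e$ against $Z^0$. In case 2, add the $|\mathcal E|$ regression functions $\mathbb E[Y^e\mid Z^e=z]$. In either case, $\mathsf T$ is smooth and has at most $k-2$ components.

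Near a point $z_0$ where $\mathsf T$ has maximal rank, choose coordinates $(t,s_1,s_2)$ centered at $z_0$ in which $\mathsf T$ depends only on $t$. Replace $s_2$ by the integral of the reference density with respect to $s_2$. The reference law becomes Lebesgue measure in this chart.

Let $h$ rotate $(s_1,s_2)$ by a smooth angle that depends on $(t,s_1^2+s_2^2)$. Take this angle to be $\pi/2$ near the origin and zero outside a small ball. Then $h$ extends by the identity to a nonlinear diffeomorphism of $\mathbb R^k$. It preserves both $\mathsf T$ and the law of $Z^0$.

It therefore preserves the law of every $Z^e$. In case 2 it also preserves the law of $(Z^e,Y^e)$, since $Y^e$ given $Z^e$ is Gaussian with constant variance. Keep the SCM, and use the decoder $\mathrm{dec}(h(\cdot),\cdot)$ with the encoder $h^{-1}\circ\phi^*$. This model is compatible, so the representation is not identified.

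Now suppose that $b_\gamma$ is not in the span of the gradients of $\mathsf T$ at $z_0$. We may then take $s_1=b_\gamma^\top(z-z_0)$. The unique minimax predictors of the two models, $b_\gamma^\top\phi^*$ and $b_\gamma^\top h^{-1}\circ\phi^*$, differ with positive probability.

It remains to find such a point for almost all Gaussian parameters. Let $\mathsf T^\infty$ consist of the quadratic parts of the log-likelihood ratios and the linear parts of the regressions. It depends only on the covariances, and its coefficients range over an open set. Fix $x\ne0$. For almost all covariances, the gradients of $\mathsf T^\infty$ at $x$ are linearly independent. Choose $w\neq0$ orthogonal to them.

With the covariances fixed, $w^\top b_\gamma$ is a rational function of the means. If the only nonzero mean is $\mathbb E(Z^1,Y^1)=(a,y)$, then

$$
b_\gamma=(G+\gamma\omega^1aa^\top)^{-1}(g+\gamma\omega^1ay),
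$$

where $G\succ0$ and $g$ do not depend on the means. For $a=Gw$, the coefficient of $y$ is a positive multiple of $w$. So $w^\top b_\gamma\ne0$ for almost all means.

For these parameters, $b_\gamma$ and the gradients of $\mathsf T^\infty$ at $x$ are linearly independent. The same holds for $b_\gamma$ and the gradients of $\mathsf T$ at $z_0=\tau x$ when $\tau$ is large. ∎
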